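\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\cB}{\mathcal{B}}

\title{\bf A Short Proof that Gradients Vanish in\\ Convolutional Networks without Normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep convolutional networks are often hard to train without normalization layers.
Dai and Heckel explained this for single-channel linear networks by showing that randomly initialized gradient descent needs a number of steps exponential in the depth to approach an optimum.
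In this paper, we give a proof of their theorem that consists of one application of Markov's inequality and a one-line induction.
The idea is to add a constant to the norm of each initial filter before multiplying the norms.
The product is still exponentially small, and it bounds both the output and the gradients on a neighborhood of constant radius.
The proof needs no Fourier transform, anti-concentration estimate, or union bound, and it gives explicit constants that do not depend on the signal length or the kernel size.
\end{abstract}

\section{Introduction}

Convolutional networks fitted to a single image, such as the deep image prior~\cite{UVL18} and the deep decoder~\cite{HH19}, are effective models for solving inverse problems.
Whether gradient descent manages to fit them depends on the architecture.
Dai and Heckel~\cite{DH19} observed that it succeeds if each channel is normalized, and stalls otherwise.
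Their main theorem accounts for the second observation: on a single-channel linear network with $d$ layers, Gaussian initialization, and no normalization, gradient descent needs $\exp(\Omega(d))$ steps, even if the stepsize is exponentially large.

Several works have established lower bounds of this kind.
The closest is that of Shamir~\cite{Sha19}, who treats networks with one scalar weight per layer.
He shows that at initialization, the products of all but one of the weights are small, no weight is too small, and no weight is too large.
A perturbation lemma then bounds the gradient on a ball of exponentially small radius, and he identifies this passage from a point to a neighborhood as the main technical difficulty.
Dai and Heckel~\cite{DH19} diagonalize the convolutions and carry out the same steps in the Fourier domain.
Hu et al.~\cite{HXP20} extended Shamir's result to narrow fully connected networks, using a net argument and again a neighborhood that shrinks rapidly with the depth.
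Orvieto et al.~\cite{OKP21} gave a short argument for gradient flow on scalar networks, which requires all initial weights to be equal.

In this paper, we prove the theorem of Dai and Heckel without a perturbation lemma.
We keep Shamir's plan, which is to confine the iterates to a region where the loss is large and the gradient is small, and we keep his use of Markov's inequality on a product of independent factors.
Bounding a network by the product of the norms of its layers is also standard.
Our contribution is the choice of the product: we include the radius of the region in each factor before taking the expectation.
A single event then replaces the three above, and the radius can be a constant.

We first introduce the model and explain this choice.
We then state the theorem and show that the same proof covers other initializations as well as ReLU activation functions.

\section{Single channel linear convolutional networks}
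\label{sec:model}

We work with the model of~\cite{DH19}.
Let $\vx \in \reals^n$ be the input, $\vy \in \reals^n$ the target signal, and $p \leq n$ the kernel size.
The $i$-th layer convolves with a filter $\vw_i = (w_{i,0},\ldots,w_{i,p-1}) \in \reals^p$.
In other words, it multiplies by the circulant matrix
\[
\mW_i = \sum_{j=0}^{p-1} w_{i,j} \mS^j,
\]
where $\mS$ is the cyclic shift on $\reals^n$.
With $\vw = (\vw_1,\ldots,\vw_d)$, the output and the loss are
\[
f(\vw) = \mW_1 \cdots \mW_d \vx,
\qquad
L(\vw) = \frac{1}{2} \norm{\vy - f(\vw)}^2.
\]
Gradient descent updates the $pd$ filter coefficients by $\vw^{(t+1)} = \vw^{(t)} - \eta \nabla L(\vw^{(t)})$.
We write $\norm{\cdot}$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\norm{\cdot}_1$ for the $\ell_1$-norm.

\section{Isolating the cause of slow convergence}
\label{sec:idea}

Let $a_i$ be the $\ell_1$-norm of the $i$-th initial filter.
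As long as no filter has moved by more than $r$ in this norm, the network amplifies its input by at most
\[
M = \prod_{i=1}^d (a_i + r).
\]
The proofs in~\cite{Sha19,DH19} compare such perturbed products to their values at initialization.
This costs a factor of the form $\prod_i (1 + r/a_i)$, which is why they need a lower bound on every $a_i$ and a radius smaller than that bound.

The comparison can be skipped.
The $a_i$ are independent with mean below $0.8$, so for $r = 0.1$ we directly have $\E M \leq 0.9^d$.
Moreover, every factor of $M$ is at least $r$.
Hence the products with one factor left out, which govern the gradients, are all at most $M/r$.
Thus the single number $M$ controls the output and the gradients of all layers on the entire neighborhood.

\section{Theoretical analysis}
\label{sec:theory}

The following is~\cite[Theorem~1]{DH19}, with its constants made explicit.

\begin{theorem}
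\label{thm:main}
Let $\vy \neq 0$ satisfy $\norm{\vy} \geq \tau d n^{d/2} \norm{\vx}$ for a constant $\tau > 0$, and let the initial filter coefficients be independent $\mathcal{N}(0,1/(np))$ random variables.
Set $c = 1/30$, and let $d \geq d_0 = \max\{2,\, 2/\tau,\, 150\norm{\vy}^2/\tau\}$.
Then, with probability greater than $1 - e^{-cd}$, for every stepsize $0 < \eta \leq e^{cd}$ the iterates of gradient descent obey
\[
L(\vw^{(t)}) \geq c' = \frac{1}{8}\norm{\vy}^2
\qquad \text{for all } t \leq e^{cd}.
\]
In particular, if $\vy$ lies in the range of $f$, so that the optimal loss is zero, then more than $e^{cd}$ steps are needed to bring the suboptimality below $c'$.
\end{theorem}

The complete proof is in Appendix~\ref{app:proof}.
The statement in~\cite{DH19} is asymptotic in $d$, and its proof treats $\norm{\vy}$ as a constant.
We follow this convention, under which $d_0$ and $c'$ are constants as well.
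Some convention on the scale is necessary, since multiplying $\vx$ and $\vy$ by a small number preserves the condition on their ratio and makes the initial loss as small as we like.
One may also wish to fix $\vx$ and let $\norm{\vy}$ grow like $\tau d n^{d/2}$.
This case is outside the proof in~\cite{DH19}, and we treat it separately in Appendix~\ref{app:growing}.

The proof uses the Gaussian distribution only through the independence of the filters and the bound $\E\norm{\vw_i^{(0)}}_1 \leq 1 - 2r$, with $r = 1/10$.
For any other initialization with these two properties and some $r > 0$, it gives the theorem with $c = r/3$ and with $3/(2r^2)$ in place of $150$.
This includes all initializations in~\cite[Assumption~1]{DH19}: their moment condition $\E\norm{\vw_i^{(0)}} \leq (1-c_2)/\sqrt{n}$ yields $r = c_2/2$ by the Cauchy--Schwarz inequality.
The anti-concentration condition in that assumption is not needed.

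The theorem also holds if closeness to an optimum is measured in the weights.
By inequality~\eqref{eq:drift} below, no filter moves by more than $1/20$ in the $\ell_1$-norm during the first $e^{cd}/2$ steps, whereas reaching zero loss requires some filter to move by more than $1/10$.

Finally, the network enters the proof only through the norm bounds~\eqref{eq:basic}.
ReLU activation functions insert diagonal matrices with entries in $[0,1]$ into the expressions for the output and for the derivatives computed by backpropagation.
These matrices have norm at most one, so the bounds~\eqref{eq:basic}, and with them Theorem~\ref{thm:main}, remain valid for single-channel ReLU networks without biases.

\newpage
\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

\subsection{Norm bounds for single channel CNNs}

Shifts preserve the Euclidean norm, so $\norm{\mW_i} \leq \norm{\vw_i}_1$ by the triangle inequality (this is a case of Young's convolution inequality).
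The derivative $\partial f/\partial w_{k,j}$ is obtained from $f$ by replacing $\mW_k$ with $\mS^j$, and $\partial L/\partial w_{k,j} = \langle f - \vy, \partial f/\partial w_{k,j} \rangle$.
Since a filter has $p$ coefficients, every $\vw$ satisfies
\begin{equation}
\label{eq:basic}
\norm{f(\vw)} \leq \norm{\vx} \prod_{i=1}^d \norm{\vw_i}_1,
\qquad
\norm{\nabla_{\vw_k} L(\vw)}_1 \leq p \big(\norm{\vy} + \norm{f(\vw)}\big) \norm{\vx} \prod_{i \neq k} \norm{\vw_i}_1.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $r = 1/10$, so that $c = r/3$.
Since $p \leq n \leq n^{d/2}$, the assumption on $\vy$ gives $p\norm{\vx} \leq \norm{\vy}/(\tau d)$.
As $d \geq d_0$, it follows that
\begin{equation}
\label{eq:data}
\norm{\vx} \leq \tfrac{1}{2}\norm{\vy}
\qquad \text{and} \qquad
\tfrac{3}{2}\, p \norm{\vx} \norm{\vy} \leq r^2.
\end{equation}
Define
\[
M = \prod_{i=1}^d \big( \norm{\vw_i^{(0)}}_1 + r \big),
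\qquad
\cB = \big\{ \vv \colon \norm{\vv_i - \vw_i^{(0)}}_1 \leq r \text{ for all } i \big\}.
\]

We first show that $M$ is small.
We have $\E\norm{\vw_i^{(0)}}_1 = p\sqrt{2/(\pi n p)} \leq \sqrt{2/\pi} \leq 1 - 2r$.
By independence, $\E M \leq (1-r)^d < e^{-3cd}$.
By Markov's inequality, $M \leq e^{-2cd}$ with probability greater than $1 - e^{-cd}$.
We fix an initialization for which this holds.

Next, let $\vv \in \cB$.
Then $\norm{\vv_i}_1$ is at most the $i$-th factor of $M$, and each factor of $M$ is at least $r$.
Thus, by~\eqref{eq:basic} and~\eqref{eq:data}, for every $k$,
\begin{equation}
\label{eq:box}
\norm{f(\vv)} \leq M \norm{\vx} \leq \tfrac{1}{2}\norm{\vy},
\qquad
\norm{\nabla_{\vv_k} L(\vv)}_1 \leq \tfrac{3}{2}\, p \norm{\vx} \norm{\vy} \frac{M}{r} \leq rM.
\end{equation}
The first bound shows that $L \geq \norm{\vy}^2/8$ on $\cB$.

It remains to show that $\vw^{(t)} \in \cB$ for all $t \leq e^{cd}$.
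This is clear for $t = 0$.
If $t \leq e^{cd}$ and $\vw^{(0)},\ldots,\vw^{(t-1)} \in \cB$, then summing the first $t$ updates gives, for every $k$,
\begin{equation}
\label{eq:drift}
\norm{\vw_k^{(t)} - \vw_k^{(0)}}_1 \leq t \eta\, r M \leq t e^{-cd}\, r \leq r.
\end{equation}
Hence $\vw^{(t)} \in \cB$, and the theorem follows by induction.
\qed

\section{Signals that grow with the depth}
\label{app:growing}

This section is not needed for Theorem~\ref{thm:main}.
We show that if the filters are measured by their frequency responses, as in~\cite{DH19}, then the same argument allows $\norm{\vy}$ to grow exponentially.

\begin{theorem}
\label{thm:growing}
Set $c = 1/100$ and let $d \geq 100 \log(600 n^3)$.
Suppose that $\vy \neq 0$, $\norm{\vx} \leq \norm{\vy}/2$, and $\norm{\vx}\norm{\vy} \leq n^{d/2} e^{cd}$.
Then, for the same Gaussian initialization, the conclusion of Theorem~\ref{thm:main} holds with this value of $c$.
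\end{theorem}

For fixed $n$, $\tau$, and $\vx \neq 0$, and for $\norm{\vy} = \tau d n^{d/2}\norm{\vx}$, the assumptions hold for all large $d$.

\begin{proof}
For an $n$-th root of unity $\omega$, write $\vv_i(\omega) = \sum_j v_{i,j}\omega^j$.
Let $r = 1/(20\sqrt{n})$, define $\cB$ as before, and set
\[
M = \max_{\omega^n = 1} \prod_{i=1}^d \big( |\vw_i^{(0)}(\omega)| + r \big).
\]
The number $\vw_i^{(0)}(\omega)$ is a centered Gaussian vector in $\mathbb{C} = \reals^2$ with second moment $1/n$.
Therefore $n|\vw_i^{(0)}(\omega)|^2$ is distributed as $\lambda g_1^2 + (1-\lambda) g_2^2$ for some $\lambda \in [0,1]$, where $g_1,g_2$ are independent standard Gaussians.
The expected square root of this expression is concave in $\lambda$ and symmetric about $1/2$, so it is at most its value $\sqrt{\pi}/2 < 0.9$ at $\lambda = 1/2$.
Bounding the maximum by a sum, we get $\E M \leq n (0.95/\sqrt{n})^d < n^{1-d/2} e^{-5cd}$.
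By Markov's inequality, $M \leq n^{1-d/2} e^{-4cd} \leq 1$ with probability greater than $1 - e^{-cd}$.

The shift $\mS$ is unitary, and its eigenvalues are the $n$-th roots of unity.
Hence the layers commute with $\mS$, and the product of the layers with filters $\vv_i$, $i \in I$, has operator norm $\max_\omega \prod_{i \in I} |\vv_i(\omega)|$.
On $\cB$ we have $|\vv_i(\omega)| \leq |\vw_i^{(0)}(\omega)| + r$.
So this norm is at most $M$ for the product of all layers, and at most $M/r$ if one layer is left out.
As in~\eqref{eq:box}, on the event above every $\vv \in \cB$ satisfies $\norm{f(\vv)} \leq \norm{\vy}/2$ and
\[
\norm{\nabla_{\vv_k} L(\vv)}_1
\leq \tfrac{3}{2}\, p \norm{\vx}\norm{\vy} \frac{M}{r}
\leq \frac{3n^2}{2r} e^{-3cd}
= 600 n^3 r e^{-3cd}
\leq r e^{-2cd}.
\]
Each step taken from $\cB$ thus moves each filter by at most $r e^{-cd}$, and the induction in Appendix~\ref{app:proof} completes the proof.
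\end{proof}

\end{document}
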